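# Integrating a Published Reduced Cox Model without Its Baseline Hazard or Censoring Distribution: The Minimax Price

Claude

*Autonomous unpublished manuscript*

**Summary.** A published Cox model, such as a polygenic hazard score, typically lists $q$ coefficients, omits other covariates that affect the hazard, and reports neither its baseline hazard nor its censoring distribution. The coefficients then depend on both unreported functions. We determine what such a model is worth to an internal cohort of size $n$ with $d$ additional covariates, of which at most $s$ matter. We assume bounded linear predictors and cumulative hazards, nondegenerate follow-up, comparable covariances in the two populations, covariate-independent external censoring, and a known external covariate distribution. Let $\kappa_n=\log n/(2\log\log n)$, let $\xi$ bound the estimation error of the published score, and let $h$ bound the difference between the true effects in the two populations. The minimax risk is of order $[s\log(ed/s)+\min\{q,\kappa_n+n(\xi^2+h^2)\}]/n$, capped at one. For $s=d=n^{o(1)}$, with negligible $\xi$ and $h$ and a fourth-moment condition, it is asymptotic to $\{d+\min(q,\kappa_n)\}/n$ whenever the numerator diverges. In the worst case, therefore, a model of fixed size brings no first-order gain, while a large one supplies all but about $\kappa_n$ of its parameters, even if $q\gg n$. The gain in rate disappears if either of the last two assumptions is dropped. Our estimator solves polynomially many convex programs when $s$ is bounded.

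**Key words:** Data integration; Minimax risk; Omitted covariates; Polygenic hazard score; Survival analysis.

## 1. Introduction

Risk models for a minority population are often built from a small cohort and a model published for a much larger population. Wang et al. (2023) study a typical case. They have 1,036 men of African ancestry, genotyped at many thousands of variants, and a polygenic hazard score (PHS) for prostate cancer fitted on 46 variants in men of European ancestry. They stress that a PHS is released without a baseline hazard, which rules out methods based on external survival probabilities (Huang, Qin and Tsai, 2016). Their CoxKL estimator shrinks the internal fit toward the published score. Their theory is for fixed dimension and concerns the existence of a beneficial penalty weight. It leaves open how much information a bare list of coefficients holds.

The difficulty is that the published model is *reduced*. A Cox model that omits relevant covariates is misspecified. Its coefficients converge to a limit that depends on the omitted effects, the covariate distribution, the baseline hazard and the censoring distribution (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989). The published score can thus be far from the true one even when the two populations have identical effects.

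One line of earlier work treats the external fit as an approximation to the target. Besides CoxKL, it includes Li, Shen and Ning (2023), Underwood et al. (2025) and Cao and Tian (2026). Recent guarantees of this kind retain the approximation error. The bound of Zheng et al. (2026) contains an $L_1$ discrepancy between coefficients. That of Wang et al. (2026) contains the error left after a prespecified correction of fixed dimension. For a reduced model such errors need not be small.

A second line uses the estimating equation of the reduced model as a constraint on the full model, with a reference sample for the external covariates (Chatterjee et al., 2016; Kundu, Tang and Chatterjee, 2019). We follow this idea. Those papers work in fixed dimension, with a constraint that is a known function of finitely many parameters and the covariate law. For a Cox model the constraint also involves two unknown functions on which no data are available.

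We show that these functions cost about $\log n/(2\log\log n)$ parameters. Under the assumptions listed in the Summary, we obtain: (1) the minimax rate for every $n\ge16$ and every $q,d,s,\xi,h$, attained without knowledge of $\xi$ or $h$; (2) the exact minimax constant, under the additional conditions of Theorem 2; (3) an extension to a finite reference panel; and (4) lower bounds showing that the assumptions on external covariates and censoring cannot be dropped. In particular, no method that uses only the published coefficients and the internal data has worst-case risk of smaller order than $\min(1,q/n)$. We know of no earlier minimax result for this problem.

Two of our tools are borrowed. Searching over successively finer local nets goes back to Le Cam (1973) and Birgé (1983); see Neykov (2023) for an iterative form. Polynomial approximation of an analytic kernel is familiar from mixture models (Ghosal and van der Vaart, 2001). The new ingredients are a stable inversion of the external score equation that is uniform over the unknown functions, and a matching construction of indistinguishable external studies.

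Section 2 sets up the model, Section 3 constructs the estimators, and Section 4 states their properties. Section 5 interprets the results for PHS, and Section 6 discusses limitations. All proofs are in the Supporting Information.

## 2. Notation and Model Setup

Fix $B\ge B_0$, where $B_0$ is a sufficiently large absolute constant. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $B$. Throughout, $n\ge16$, $q\ge1$ and $1\le s\le d$.

### 2.1 Internal Cox proportional hazards model

The covariate vector is $Z=(W,V)$. The published model uses $W\in\mathbb R^q$ and omits $V\in\mathbb R^d$. The law of $Z$ is $P$ in the internal population and $Q$ in the external one. Both have finite second moments, and $Z$ is centered under $Q$. A *linear score* is a function $\theta(z)=z^\top\beta$. We write $\|f\|^2=Qf^2$ and $\|f\|_P^2=\operatorname{Var}_P f$.

Let $\mathcal B$ be a known compact convex set containing zero such that $|Z^\top\beta|\le B$ almost surely under $P$ and $Q$ for each $\beta\in\mathcal B$. Let $\Theta_S$ consist of the scores with $\beta\in\mathcal B$ whose $V$-coefficients vanish outside $S$. Put $\Theta=\bigcup_{|S|=s}\Theta_S$. No sparsity is imposed on the $W$-coefficients.

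We observe $n$ independent copies of $(X,\delta,Z)$, where $X=\min(T,C)$ and $\delta=I(T\le C)$. The event time $T$ and censoring time $C$ are independent given $Z$. The hazard is $\lambda_I(t)e^{\theta_I(Z)}$, with $\theta_I\in\Theta$ and unknown cumulative baseline $\Lambda_I$. The at-risk indicator is $Y(t)=I(X\ge t)$.

### 2.2 External risk scores

The external hazard is $\lambda_E(t)e^{\theta_E(Z)}$, with $\theta_E\in\Theta$ and cumulative baseline $\Lambda_E$. In that population, $C$ is independent of $(T,Z)$, with $\Lambda_E(C)\le B$ almost surely and $E\Lambda_E(C)\ge1/B$. Both $\Lambda_E$ and the law of $C$ are unknown, and neither needs to resemble its internal counterpart.

Let $\mathcal W$ be the space of linear scores in $W$ alone, and let $\Pi$ be the orthogonal projection onto $\mathcal W$ in $L_2(Q)$. The large-sample limit $r^*\in\mathcal W$ of the reduced Cox fit solves
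$$
E[\delta\{W-\bar w(X)\}]=0,\qquad \bar w(t)=\frac{E\{Y(t)We^{r^*}\}}{E\{Y(t)e^{r^*}\}},\tag{1}
$$
with expectations taken in the external population. The publication is a score $r\in\mathcal W$, which we treat as nonrandom. We assume $|r|,|r^*|\le B$ almost surely under $Q$, and
$$
\|r-r^*\|\le\xi,\qquad \|\theta_I-\theta_E\|_P\le h .
$$
Thus $\xi$ is the estimation error of the external study, and $h$ measures heterogeneity of the true effects. We never assume that $r$ is close to $\theta_I$.

## 3. Proposed Methods

The estimators use $r$, $Q$, $\mathcal B$, $B$, $s$ and the internal data.

### 3.1 The equation behind a published score

Let $\Phi$ be the class of functions
$$
\phi(a,\rho)=\int_0^B G(x)\{e^a-g(x)e^\rho\}\exp(-xe^a)\,dx,\qquad |a|,|\rho|\le B .
$$
Here $G:[0,B]\to[0,1]$ is nonincreasing with $\int G\ge1/B$, and $g$ is measurable with $0\le g\le e^{2B}$. Write $\phi'$ for the derivative in $a$. Extend $\phi$ to $|a|>B$ linearly, keeping $\phi'$ continuous.

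Let $k_n$ be the smallest positive integer $k$ with $(2Be^B)^k/k!\le n^{-1/2}$. Stirling's formula gives $k_n/\kappa_n\to1$, and hence $k_n\lesssim\kappa_n$. For $\bar\theta\in\Theta$, define
$$
\mathcal L(\bar\theta)=\operatorname{span}\{\Pi e^{(j+1)\bar\theta},\ \Pi e^{r+j\bar\theta}:0\le j<k_n\}.\tag{2}
$$

**Proposition 1.**

*(a) Some $\phi_0\in\Phi$ satisfies $\Pi\phi_0(\theta_E,r^*)=0$.*

*(b) There are constants $c_0>0$ and $c_1\ge1$ such that $c_0\le\phi'\le c_1$ for all $\phi\in\Phi$. Both $\phi$ and $\phi'$ are uniformly Lipschitz on $[-B,B]^2$. All these constants depend only on $B$.*

*(c) For all $\phi\in\Phi$ and $\bar\theta\in\Theta$, $\operatorname{dist}\{\Pi\phi(\bar\theta,r),\mathcal L(\bar\theta)\}\lesssim n^{-1/2}$.*

Part (b) makes the equation stably invertible. Part (c) says that, to the accuracy of the internal data, the unknown functions move it in at most $2k_n$ computable directions.

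By (b), for each $u>0$ there is a finite set $\Phi_u\subset\Phi$ that approximates every $\phi'$ uniformly within $u$. Its size depends only on $B$ and $u$.

### 3.2 Estimation

Fix a small $u\in(0,1)$ and a large $A\ge B$, both depending only on $B$. Given $\bar\theta\in\Theta$ and $\varepsilon>0$, build a candidate set $\mathcal C(\bar\theta,\varepsilon)$ as follows.

1. Let $v$ range over a minimal $u\varepsilon$-net of $\{v\in\mathcal L(\bar\theta):\|v\|\le c_1\varepsilon\}$.
2. For each $S$ of size $s$, let $\gamma$ range over a minimal $u\varepsilon$-net of
$$\{\gamma:\operatorname{supp}\gamma\subset S,\ \|(I-\Pi)(V^\top\gamma-\bar\theta)\|\le\varepsilon\}$$
in the seminorm $\|(I-\Pi)V^\top\gamma\|$.
3. For each such $v,S,\gamma$ and each $\phi\in\Phi_u$, find $\theta\in V^\top\gamma+\mathcal W$ with
$$
\Pi\{\phi(\theta,r)-\phi(\bar\theta,r)\}=v.\tag{3}
$$
4. Project $\theta$ onto $\Theta_S$ in $L_2(Q)$. Keep the result if it is within $2\varepsilon$ of $\bar\theta$. Also keep $\bar\theta$ itself.

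Since $\phi'\ge c_0$, equation (3) is the first-order condition of a strongly convex program. It therefore has a unique solution.

Now take $m$ disjoint pairs of internal subjects. Let $k$ bound the dimensions of the spaces $\mathcal L(\bar\theta)$; for (2), take $k=\min(q,2k_n)$. Put
$$
D=k+s\log(ed/s),\qquad \varepsilon_j=B2^{-j}.
$$
Let $J$ be the largest nonnegative integer with $\varepsilon_J\ge A\sqrt{D/m}$, or zero if there is none.

Start at $\theta^0=0$. For $j=0,\dots,J-1$, take $m_j=\lfloor m2^{j-J}\rfloor$ unused pairs. Let $\theta^{j+1}$ maximize their pair-stratified partial likelihood (Holt and Prentice, 1974) over $\mathcal C(\theta^j,\varepsilon_j)$. We call $\theta^J$ the *refined score*.

To guard against heterogeneity, form three groups of $\lfloor n/6\rfloor$ pairs. On the first, compute the refined score with the spaces (2). On the second, compute it with $\mathcal L\equiv\mathcal W$ and $k=q$. The estimator $\hat\theta$ is whichever has the larger pair-stratified partial likelihood on the third.

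*Remark 1.* The first run solves $n^{o(1)}(cd/s)^s$ convex programs, where $c$ depends only on $B$. The second run is exponential in $q$ as written. Lemma 3 in the Supporting Information gives a replacement with the same risk bound that solves $\binom ds$ convex programs. With it, the total number of programs is polynomial for bounded $s$.

### 3.3 Efficient refitting

One more step attains the exact constant when $s=d$. Fix $\eta\in(0,1/2)$ and $L>1$. Let $\bar\theta$ be the refined score computed with the spaces (2) from $\lfloor\eta n/2\rfloor$ pairs. Define
$$
F_j(z)=\int\{e^{\bar\theta(z)+r(z')}-e^{\bar\theta(z')+r(z)}\}\{e^{\bar\theta(z)}+e^{\bar\theta(z')}\}^j\,dQ(z').
$$
Let $j_\eta$ be the smallest positive integer $j$ with $(Be^B)^j/j!\le\eta$. Let $\mathcal L'$ be spanned by $\Pi F_j$ for $0\le j<k_n$ and $\Pi e^{r+j\bar\theta}$ for $0\le j<j_\eta$. For $\phi\in\Phi_\eta$, set
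$$
\mathcal T_\phi=\{f\text{ a linear score}:\Pi\{\phi'(\bar\theta,r)f\}\in\mathcal L'\}.
$$
On the remaining subjects, fit an ordinary Cox model for each $\phi$, with offset $\bar\theta$ and covariates spanning $\mathcal T_\phi$. Let $\check\theta$ be the fit with the largest partial likelihood. Report $\check\theta$ if the fits exist and $\|\check\theta-\bar\theta\|^2\le Lp_n/n$, where
$$
p_n=d+\min(q,\kappa_n).
$$
Otherwise report $\bar\theta$.

## 4. Theoretical Properties

In addition to the model of Section 2, we use the following conditions.

- **(C1)** Internally, $C\le\tau$, $\Pr(C=\tau\mid Z)\ge1/B$ and $1/B\le\Lambda_I(\tau)\le B$.
- **(C2)** $B^{-1}\|f\|\le\|f\|_P\le B\|f\|$ for every linear score with at most $2s$ nonzero $V$-coefficients.
- **(C3)** $Qf^4\le B\|f\|^4$ and $P(f-Pf)^4\le B\|f\|_P^4$ for every linear score.

Condition (C2) does not require a bounded density ratio between the populations. Condition (C3) is assumed only for the exact constant.

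The loss is $\|\hat\theta-\theta_I\|_H^2$, where
$$
\|f\|_H^2=\int_0^\tau\min_{a\in\mathbb R}E\big[Y(t)e^{\theta_I}\{f(Z)-a\}^2\big]\,d\Lambda_I(t)
$$
is the quadratic form of the internal Cox information matrix. By (C1), $E\{Y(t)\mid Z\}e^{\theta_I}\asymp1$ on $[0,\tau]$, so $\|f\|_H\asymp\|f\|_P$. Define
$$
\mathcal R=\sup_{(P,Q,\mathcal B)}\ \inf_{\hat\theta}\ \sup\ E\|\hat\theta-\theta_I\|_H^2 .
$$
The infimum is over linear scores computed from the design $(P,Q,\mathcal B)$, the publication $r$ and the internal data. The inner supremum is over $\theta_I$, $\theta_E$, $r$, both baselines and both censoring mechanisms, subject to the conditions in force.

**Lemma 1.** *Assume (C1) and (C2). Run the refinement on $m$ pairs with any subspaces $\mathcal L(\bar\theta)\subset\mathcal W$ of dimension at most $k$. Suppose that $\theta^\circ\in\Theta$, $\phi_0\in\Phi$ and $\zeta\ge0$ satisfy $\|\theta^\circ-\theta_I\|_P\le\zeta$ and*
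$$
\operatorname{dist}\big[\Pi\{\phi_0(\theta^\circ,r)-\phi_0(\bar\theta,r)\},\mathcal L(\bar\theta)\big]\le\zeta\quad\text{for all }\bar\theta\in\Theta.\tag{4}
$$
*Then $(E\|\theta^J-\theta_I\|^4)^{1/2}\lesssim\{k+s\log(ed/s)\}/m+\zeta^2$.*

The next lemma shows that one publication can be compatible with a whole ball of true models.

**Lemma 2.** *There is an absolute constant $A_0\ge1$ with the following property. Let $1\le k\le q$ and $K=k+1$. There is a design with $P=Q$, $W\in\{-1,1\}^q$, $|V_j|\le1$ and covariance eigenvalues in $[1/A_0,A_0]$ that satisfies (C3), with $\mathcal B$ the $\ell_1$ ball of radius 2. Let $\beta^*$ be the coefficient vector of the score $V_1$. Suppose that*
$$
|\beta-\beta^*|_1\le(A_0K)^{-K}
$$
*and that the $W$-coefficients of $\beta$ vanish beyond the first $k$. Then $r^*=0$ solves (1) for $\theta_E(z)=z^\top\beta$, $\Lambda_E(t)=t$ and some censoring law on $[1/2,1]$.*

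**Theorem 1.** *Under (C1) and (C2),*
$$
\mathcal R\asymp\min\left[1,\ \frac{s\log(ed/s)+\min\{q,\ \kappa_n+n(\xi^2+h^2)\}}{n}\right].\tag{5}
$$
*The estimator of Section 3.2 attains this rate without using $P$, $\xi$ or $h$.*

When $\xi=h=0$, the risk is bounded independently of $q$. The published model may have many more coefficients than there are internal subjects, and every one of them may be distorted by the omitted covariates.

**Theorem 2.** *Assume (C1)–(C3) and $s=d$. Let $n\to\infty$ with $\log d=o(\log n)$, $p_n\to\infty$ and $n(\xi^2+h^2)=o(p_n)$. Then*
$$
\mathcal R=\{1+o(1)\}\,\frac1n\left\{d+\min\left(q,\frac{\log n}{2\log\log n}\right)\right\}.
$$
*The refit of Section 3.3 attains the constant to any prescribed accuracy for small $\eta$ and large $L$. The lower bound holds even if $p_n$ stays bounded.*

In fixed dimension, $n$ times the loss of the internal Cox estimator converges in law to $\chi^2_{d+q}$ when the information is nonsingular (Andersen and Gill, 1982). Theorem 2 shows that even an error-free publication from a population with the same effects cannot lower the constant $d+q$ in the worst case. Once $q$ exceeds $\kappa_n$, further published coefficients add nothing to the risk, to first order.

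**Corollary 1.** *Assume (C1) and (C2), and suppose that $Q$ is known only through an independent panel of $n_Q$ draws. Let $\pi_0$ be the probability that some linear score with at most $2s$ nonzero $V$-coefficients has panel variance outside $[1/2,2]$ times its $Q$-variance. Compute the estimator with the centered empirical distribution and a suitably enlarged $B$. Its risk is at most a constant times the sum of $\pi_0$ and the right side of (5), with $\xi^2$ replaced by $\xi^2+q/n_Q$.*

**Theorem 3.** *Assume (C1), and let $d=s=1$, $\xi=h=0$ and $P=Q$.*

*(a) If $Q$ is known only through a panel of size $n_Q\ge0$, every estimator has worst-case risk $\gtrsim\min\{1,q/(n+n_Q)\}$.*

*(b) If $Q$ is known but external censoring need only be independent of $T$ given $Z$, there is a design for which every estimator has worst-case risk $\gtrsim\min(1,q/n)$.*

Part (a) matches the panel term in Corollary 1. With $n_Q=0$, it applies to CoxKL and CoxKL-LASSO under every tuning rule.

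## 5. Application: Implications for Trans-Ancestry Polygenic Hazard Scores

We analyze no data here, but the theorems separate three sources of population heterogeneity.

Differences in allele frequencies and linkage disequilibrium change the covariate law. Within (C2), they cost only a constant factor if a large enough panel from the *external* population is available. Differences in incidence and follow-up change the baseline hazard and the censoring law. They cost order $\kappa_n/n$, which is negligible beside the variable-selection term when $d\ge n$. Differences in true effects cost order $\min(h^2,q/n)$, and this cannot be avoided.

The upper bounds also control discrimination. In a comparable pair with true score difference $\Delta$, reversing the correct order loses $|\tanh(\Delta/2)|\le|\Delta|/2$ in conditional concordance. A reversal or tie requires an error of at least $|\Delta|$ in the estimated difference. Pairs are comparable with probability $\gtrsim1$ under (C1). Hence the population C-index of $\hat\theta$ falls short of that of $\theta_I$ by at most a constant times $\|\hat\theta-\theta_I\|_H$.

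## 6. Discussion

The coefficients of a reduced Cox model are the solution of an equation whose unknown part is infinite-dimensional but very smooth. Given the external covariate law, a small cohort can learn enough of that part to invert the equation.

The results have several limits. The exact constant is a worst case over designs, and special designs may lose fewer directions, as Gaussian covariates do under link misspecification (Li and Duan, 1989). The ratio $k_n/\kappa_n$ converges slowly and the constants deteriorate with $B$, so $\kappa_n$ is not a tuning recommendation. The search is exponential in $s$, and we have not studied it numerically. Unbounded linear predictors, delayed entry and case-control sampling in the external study are not covered.

## Supporting Information

### A. Proof of Proposition 1

Put $y=e^{\theta_E}$, $G(x)=\Pr\{\Lambda_E(C)\ge x\}$ and
$$
g_0(x)=Q(ye^{-xy})/Q(e^{r^*}e^{-xy}).
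$$
Externally, $\Pr(X\ge t\mid Z)=\Pr(C\ge t)e^{-\Lambda_E(t)y}$, and the first factor cancels in $\bar w$. After the substitution $x=\Lambda_E(t)$, the left side of (1) becomes
$$
\int_0^BG(x)\,Q\big[W\{y-g_0(x)e^{r^*}\}e^{-xy}\big]\,dx.\tag{6}
$$
We have $\int G=E\Lambda_E(C)\ge1/B$ and $0\le g_0\le e^{2B}$. This proves (a), with $\phi_0$ defined by $(G,g_0)$.

For (b), let $\chi\in[0,B]$ have survival function $G$ almost everywhere. The first term of $\phi$ equals $E\{1-\exp(-\chi e^a)\}$, whose derivative is at least $B^{-1}\exp(-B-Be^B)$. The second term is nondecreasing in $a$. The upper and Lipschitz bounds follow by differentiating under the integral.

For (c), use
$$
\Big|e^{-t}-\sum_{j<k}(-t)^j/j!\Big|\le t^k/k!,\qquad t\ge0,\tag{7}
$$
with $t=xe^{\bar\theta}\le Be^B$ and $k=k_n$. ∎

### B. Proof of Lemma 1

*Step 1: selection.* Let $\mathcal C\subset\Theta$ be finite, and let $\tilde\theta$ maximize the stratified partial likelihood of $m'$ fresh pairs over $\mathcal C$. We claim that, with probability at least $1-e^{-x}$,
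$$
\|\tilde\theta-\theta_I\|_P^2\lesssim\min_{\theta\in\mathcal C}\|\theta-\theta_I\|_P^2+\frac{\log(2|\mathcal C|)+x}{m'}.\tag{8}
$$
Let $O$ indicate that one member of a pair is seen to fail while the other is at risk. Let $\sigma=1$ if that member is the first and $\sigma=-1$ otherwise. Then
$$
\Pr(O=1,\sigma=1\mid Z_1,Z_2)=e^{\theta_I(Z_1)}\int_0^\tau\Pr(X_1\ge t\mid Z_1)\Pr(X_2\ge t\mid Z_2)\,d\Lambda_I(t),
$$
and symmetrically for $\sigma=-1$. So $\Pr(O=1\mid Z_1,Z_2)\gtrsim1$. Given $O=1$, the sign $\sigma$ has log odds $\theta_I(Z_1)-\theta_I(Z_2)$.

The negative log-likelihood of a pair is $O\log[1+e^{-\sigma\{\theta(Z_1)-\theta(Z_2)\}}]$. Let $L_\theta$ be its excess over the value at $\theta_I$, and put $\Delta=(\theta-\theta_I)(Z_1)-(\theta-\theta_I)(Z_2)$. Then $|L_\theta|\le|\Delta|\le4B$. Since the log odds are bounded, $E(L_\theta\mid Z_1,Z_2)\asymp\Delta^2$. Therefore
$$
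EL_\theta\asymp\|\theta-\theta_I\|_P^2,\qquad EL_\theta^2\lesssim EL_\theta .\tag{9}
$$
By Bernstein's inequality and a union bound, all sample means satisfy
$$
|\bar L_\theta-EL_\theta|\le EL_\theta/2+c\{\log(2|\mathcal C|)+x\}/m'
$$
with probability at least $1-e^{-x}$, where $c$ depends only on $B$. This gives (8).

*Step 2: a good candidate exists.* Suppose $\|\bar\theta-\theta^\circ\|\le\varepsilon$ and $\zeta\le u\varepsilon$. We suppress the argument $r$. Put $v_0=\Pi\{\phi_0(\theta^\circ)-\phi_0(\bar\theta)\}$, so that $\|v_0\|\le c_1\varepsilon$. By (4), some net point $v$ is within $2u\varepsilon$ of $v_0$.

Let $\gamma^\circ$ be the $V$-coefficients of $\theta^\circ\in\Theta_S$. Since $(I-\Pi)V^\top\gamma^\circ=(I-\Pi)\theta^\circ$, some net point $\gamma$ has $\|(I-\Pi)V^\top(\gamma-\gamma^\circ)\|\le u\varepsilon$. Choose $\phi\in\Phi_u$ with $|\phi'-\phi_0'|\le u$.

Let $\theta$ solve (3), and put $f=\theta-\theta^\circ$. Write $\phi(\theta)-\phi(\theta^\circ)=\psi f$, where $c_0\le\psi\le c_1$ pointwise. Then
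$$
\Pi(\psi f)=v-v_0+\Pi\{(\phi_0-\phi)(\theta^\circ)-(\phi_0-\phi)(\bar\theta)\},
$$
which has norm at most $3u\varepsilon$. Consequently,
$$
c_0\|f\|^2\le\langle\Pi(\psi f),f\rangle+\langle\psi f,(I-\Pi)f\rangle\le(3+c_1)u\varepsilon\|f\|.
$$
Projection onto the closed convex set $\Theta_S$ does not increase the distance to $\theta^\circ$. If $(3+c_1)u\le c_0$, the projected score is kept, and it is within $(3+c_1)u\varepsilon/c_0$ of $\theta^\circ$.

Volume bounds give
$$
|\mathcal C|\le1+|\Phi_u|(3c_1/u)^k\binom ds(3/u)^s.
$$
Thus $\log(2|\mathcal C|)\le c_uD$, where $c_u$ depends only on $B$ and $u$.

*Step 3: iteration.* For $j<J$ we have $m2^{j-J}\ge m\varepsilon_J/B\ge1$. It follows that $m_j\varepsilon_j^2\ge2^{J-j}A^2D/2$.

Apply (8) at stage $j$, conditionally on the past, with $x=2^{J-j}$. Suppose that it holds, that $\|\theta^j-\theta^\circ\|\le\varepsilon_j$, and that $\zeta\le u\varepsilon_j$. Step 2 and (C2) then give
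$$
\|\theta^{j+1}-\theta^\circ\|^2\lesssim\{u^2+(c_u+1)/A^2\}\varepsilon_j^2,
$$
with a constant free of $u$ and $A$. Choose $u$ small and then $A$ large, so that $\|\theta^{j+1}-\theta^\circ\|\le\varepsilon_{j+1}$.

Let $j_*$ be the first index at which $j=J$, or $u\varepsilon_j<\zeta$, or (8) fails. Since $\|\theta^\circ\|\le\varepsilon_0$, induction gives $\|\theta^{j_*}-\theta^\circ\|\le\varepsilon_{j_*}$. Each later stage $j$ moves the score by at most $2\varepsilon_j$. Hence $\|\theta^J-\theta^\circ\|\le5\varepsilon_{j_*}$. Finally,
$$
E\varepsilon_{j_*}^4\le(\zeta/u)^4+\varepsilon_J^4\Big(1+\sum_{l\ge1}16^le^{-2^l}\Big).
$$
The lemma follows because $\varepsilon_J\le2A\sqrt{D/m}$ and $\|\theta^\circ-\theta_I\|\le B\zeta$. ∎

The next lemma supplies the replacement mentioned in Remark 1.

**Lemma 3.** *Under (C1) and (C2), a maximizer $\tilde\theta$ over $\Theta$ of the stratified partial likelihood of $m$ pairs satisfies $E\|\tilde\theta-\theta_I\|_P^2\lesssim D/m$, where $D=q+s\log(ed/s)$.*

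*Proof.* For $t>0$, let $\Gamma_S(t)$ be the supremum of $|\bar L_\theta-EL_\theta|$ over $\theta\in\Theta_S$ with $\|\theta-\theta_I\|_P\le t$. The differences $\theta-\theta_I$ lie in a space of dimension at most $q+2s$, and $L_\theta$ is a 1-Lipschitz function of $\Delta$ that vanishes at zero. Symmetrization, contraction and Cauchy–Schwarz give $E\Gamma_S(t)\lesssim t\sqrt{(q+2s)/m}$.

For a uniformly bounded class with variances $\lesssim t^2$, Talagrand's inequality (Bousquet, 2002) gives
$$
\Gamma_S(t)\lesssim E\Gamma_S(t)+t\sqrt{x/m}+x/m
$$
with probability at least $1-e^{-x}$.

If $t/2<\|\tilde\theta-\theta_I\|_P\le t$, then $\bar L_{\tilde\theta}\le0$ and (9) force $\Gamma_S(t)\gtrsim t^2$ for some $S$. Take $x=cmt^2$ with $c$ small. Once $mt^2/D$ exceeds a large constant, this event has probability at most $\binom ds e^{-cmt^2}\le e^{-cmt^2/2}$. Summing over dyadic $t$ proves the claim. The maximization is one convex program for each $S$. ∎

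### C. Proof of Lemma 2

All constants in this section are absolute.

*The design.* Let $y$ be uniform on the points $y_i=a(1+i/K)$, $0\le i\le K$. Choose $a\in[1/2,1]$ so that $E\log y=0$, and put $V_1=\log y$. Define
$$
\bar S(x)=Ee^{-xy},\qquad \chi_x(y)=\int_0^x\{y+\bar S'(t)/\bar S(t)\}e^{-ty}\,dt.
$$
The functions of $y$ form a space of dimension $k+2$. Choose orthonormal $w_1,\dots,w_k$ in it that are orthogonal to $1$ and to $\int_{1/2}^1\chi_x\,dx$. For $w=\sum b_jw_j$ we have $\max|w|\le\sqrt{K+1}\,|b|_2$.

Given $y$, let $W_1,\dots,W_k$ be independent signs with means $w_j(y)/(2\sqrt{K+1})$. Let all remaining coordinates of $Z$ be independent fair signs.

Consider a score with coefficient $\gamma$ on $V_1$ and other coefficients $b$. Given $y$, it is a sum of independent terms, with variance between $3|b|_2^2/4$ and $|b|_2^2$ and fourth central moment $\lesssim|b|_2^4$. Its conditional mean is within $|b|_2/2$ of $\gamma V_1$. Since $\operatorname{Var}V_1\ge1/48$, its variance is $\asymp|b|_2^2+\gamma^2$ and its fourth moment is $\lesssim(|b|_2^2+\gamma^2)^2$. This gives the eigenvalue bounds and (C3).

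*The score at $\beta^*$.* Let $U_x(\beta)$ be the first $k$ coordinates of the left side of (1) when $r^*=0$, $\Lambda_E(t)=t$ and $C\equiv x$. By (6), the score for a general censoring law is the average of $U_x$ under that law.

Fix a unit vector $b\in\mathbb R^k$, let $w=\sum b_jw_j$, and put
$$
f(x)=E(w\chi_x)=2\sqrt{K+1}\;b^\top U_x(\beta^*).
$$
Let $f_{\max}$ be its maximum on $[1/2,1]$. By construction $\int_{1/2}^1f=0$, so $\int_{1/2}^1|f|\le f_{\max}$.

The function $\mu(x)=E(we^{-xy})/\bar S(x)$ satisfies $\mu'=-f'/\bar S$. Integration by parts gives, for some constant $\mu_0$,
$$
\mu(x)=\mu_0-\frac{f(x)}{\bar S(x)}-\int_{1/2}^x\frac{f\bar S'}{\bar S^2}.
$$
Hence $\Psi(x)=E\{(w-\mu_0)e^{-xy}\}$ satisfies $\int_{1/2}^1|\Psi|\lesssim f_{\max}$. By averaging over $x_0$, there are nodes $x_j=x_0+j/\{2(K+1)\}$ in $[1/2,1]$, $0\le j\le K$, with $\sum_j|\Psi(x_j)|\lesssim Kf_{\max}$.

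Now $e^{ax}\Psi(x)$ is a polynomial of degree at most $K$ in $\omega=e^{-ax/K}$. Its coefficients are $\{w(y_i)-\mu_0\}/(K+1)$. One of them has modulus at least $1/(K+1)$, because $E(w-\mu_0)^2\ge1$.

The nodes $\omega_j\in(0,1]$ satisfy $|\omega_j-\omega_l|\ge|j-l|\Delta_0$, where $\Delta_0=1/\{4eK(K+1)\}$. Each coefficient of the $j$th Lagrange basis polynomial is therefore at most
$$
\frac{2^K}{\Delta_0^Kj!(K-j)!}\le\frac{4^K}{\Delta_0^KK!}\le\{16e^2(K+1)\}^K
$$
in modulus. Interpolating and absorbing powers of $K$, we find an absolute $A_1$ such that
$$
\max_{x\in[1/2,1]}b^\top U_x(\beta^*)\ge(A_1K)^{-K}\quad\text{for every unit }b.
$$

*Perturbation.* By (6) and $|Z_j|\le1$, we have $|U_x(\beta)-U_x(\beta^*)|_2\lesssim\sqrt k\,|\beta-\beta^*|_1$ on $\mathcal B$. For large $A_0$, the maximum above thus remains positive at $\beta$ for every unit $b$. By separation, zero lies in the convex hull of the compact set $\{U_x(\beta):1/2\le x\le1\}$. The convex weights define the required censoring law.

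The other coordinates of the score vanish, because those $W_j$ are centered and independent of the outcome. ∎

### D. Proof of Theorem 1 and the lower bound in Theorem 2

*Upper bound.* Parts (a) and (b) of Proposition 1 give $\|\Pi\phi_0(\theta_E,r)\|\lesssim\xi$. With part (c), Lemma 1 applies to the first run with $\theta^\circ=\theta_E$ and $\zeta\lesssim\xi+h+n^{-1/2}$. It applies to the second run with $\theta^\circ=\theta_I$, $k=q$ and $\zeta=0$; Lemma 3 gives the same bound for the replacement.

Integrating (8) shows that the final choice has risk at most a constant times the smaller of the two risks plus $1/n$. The loss is also bounded. This proves the upper bound in (5).

*The $\kappa_n$ term and the exact lower bound.* Fix $\eta\in(0,1)$ and use Lemma 2 with $k=\min\{q,\lfloor(1-\eta)\kappa_n\rfloor\}$. Let $Z_0$ consist of $W_1,\dots,W_k,V_1,\dots,V_{d_0}$. Take $d_0=1$ for Theorem 1 and $d_0=d$ for Theorem 2. Put $p_0=k+d_0=n^{o(1)}$.

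Let the internal censoring time be $C\equiv\tau=1$. Under the hazard $e^{V_1}$, let $H_0$ be the Cox information matrix of $Z_0$; its eigenvalues are $\asymp1$. Put $F=H_0^{-1/2}Z_0$ and $\bar F(t)=E\{Y(t)e^{V_1}F\}/E\{Y(t)e^{V_1}\}$. Consider the internal hazards
$$
\lambda_b(t\mid Z)=\exp[V_1+b^\top\{F-\bar F(t)\}],\qquad b\in[-\alpha_n,\alpha_n]^{p_0},\quad\alpha_n=n^{-1/2}\log n.
$$
These are Cox models. Their coefficients are within $\ell_1$ distance $O(p_0\alpha_n)=n^{-1/2+o(1)}$ of $\beta^*$. Also $(A_0K)^K\le n^{(1-\eta)/2+o(1)}$. For large $n$, Lemma 2 therefore makes all of them compatible with $\theta_E=\theta_I$ and the same publication $r=r^*=0$.

Uniformly in $b$, the hazards and conditional at-risk probabilities are within a factor $1+o(1)$ of those at $b=0$. So the Fisher information per subject,
$$
E_b\int_0^1\{F-\bar F(t)\}^{\otimes2}Y(t)\lambda_b(t\mid Z)\,dt,
$$
is at most $\{1+o(1)\}I$. For the same reason, the loss is at least $\{1-o(1)\}|\hat b-b|_2^2$. Here $\hat b$ is obtained by projecting $\hat\theta-V_1$ onto the span of $F$ in the information norm at $b=0$.

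Give the coordinates of $b$ independent priors with density $\alpha_n^{-1}\cos^2\{\pi b_j/(2\alpha_n)\}$, whose Fisher information is $\pi^2/\alpha_n^2=o(n)$. The van Trees inequality bounds each Bayes squared error below by the reciprocal of the expected sample information plus the prior information (Gill and Levit, 1995). Hence
$$
\mathcal R\ge\{1-o(1)\}p_0/n.
$$
Letting $\eta\downarrow0$ proves the lower bound in Theorem 2. Taking $\eta=1/2$ gives $\mathcal R\gtrsim\min(q,\kappa_n)/n$ in Theorem 1, once $n$ exceeds a constant. For smaller $n$, this term is dominated by the sparsity term below.

*The remaining terms.* Take $P=Q$, with unit baseline hazards and $C\equiv1$ in both populations. Consider $\nu$ blocks of $l$ covariates. Each subject chooses one block uniformly, receives independent fair signs there, and has zeros in the other blocks. In each block, one coefficient equals $\pm\alpha$, with $\alpha\le1$, and the rest vanish. Let $\mathcal B$ be the convex hull of these vectors.

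Put independent uniform priors on the $2l$ values of each block. With the other blocks fixed, the Kullback–Leibler divergence between the internal samples under two values is $\lesssim n\alpha^2/\nu$. Suppose that
$$
\alpha^2\le c\min\{1,\nu\log(2l)/n\}
$$
for a small constant $c$. Fano's inequality, or Pinsker's when $l=1$, shows that any rule misidentifies the block with probability $\gtrsim1$ (Tsybakov, 2009, Chapter 2). The covariates are uncorrelated with variance $1/\nu$, so the risk is $\gtrsim\alpha^2$. We use this three times.

- Place the blocks in $V$, with $\nu=s$ and $l=\lfloor d/s\rfloor$. Let $W$ consist of independent fair signs, and take $\theta_E=\theta_I$. Then $r=r^*=0$, and we obtain $\min\{1,s\log(ed/s)/n\}$.
- Place them in $W$, with $\nu=q$, $l=1$ and $V=0$. Take $\theta_E=r^*=r=0$ and $\alpha\le h$. We obtain $\min(1,q/n,h^2)$.
- In the same design, take $\theta_I=\theta_E=r^*$, $r=0$ and $\alpha\le\xi$. We obtain $\min(1,q/n,\xi^2)$.

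The largest of the four lower bounds is of the order (5). ∎

### E. Proof of the upper bound in Theorem 2

We identify linear scores whose difference has norm zero. By (C2) with $s=d$, all three norms are equivalent on linear scores.

*Step 1: the spaces $\mathcal T_\phi$.* The map $f\mapsto\Pi\{\phi'(\bar\theta,r)f\}$ is invertible on $\mathcal W$, and its inverse has norm at most $1/c_0$. So all the $\mathcal T_\phi$ have the same dimension $p'$, and
$$
p'\le d+\dim\mathcal L'\le d+\min(q,k_n+j_\eta)=\{1+o(1)\}p_n.
$$
Put $f=\theta_E-\bar\theta$ and $\varepsilon=\|f\|$. We claim that
$$
\min_{\phi\in\Phi_\eta}\operatorname{dist}(f,\mathcal T_\phi)\lesssim\eta\varepsilon+\varepsilon^2+\xi+n^{-1/2}.\tag{10}
$$
Let $\bar y=e^{\bar\theta}$, $\bar D(x)=Q(e^re^{-x\bar y})$ and $\bar g(x)=Q(\bar ye^{-x\bar y})/\bar D(x)$. On $[0,B]$ we have $\bar D\asymp1$ and $|\bar g-g_0|\lesssim\varepsilon+\xi$. Adding and subtracting $\bar g$ gives
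$$
\begin{aligned}
\phi_0(\bar\theta,r)(z)={}&\int_0^B\frac{G(x)}{\bar D(x)}\int\{\bar y(z)e^{r(z')}-\bar y(z')e^{r(z)}\}e^{-x\{\bar y(z)+\bar y(z')\}}\,dQ(z')\,dx\\
&+\int_0^BG(x)\{\bar g(x)-g_0(x)\}e^{r(z)-x\bar y(z)}\,dx.
\end{aligned}
$$
Apply (7) with $k=k_n$ to the first term and with $k=j_\eta$ to the second. This shows that
$$
\operatorname{dist}\{\Pi\phi_0(\bar\theta,r),\mathcal L'\}\lesssim n^{-1/2}+\eta(\varepsilon+\xi).
$$
Recall that $\|\Pi\phi_0(\theta_E,r)\|\lesssim\xi$. For the $\phi\in\Phi_\eta$ that approximates $\phi_0$,
$$
|\phi_0(\theta_E,r)-\phi_0(\bar\theta,r)-\phi'(\bar\theta,r)f|\lesssim\eta|f|+f^2,
$$
and $\|f^2\|\lesssim\varepsilon^2$ by (C3). Thus the distance from $\Pi\{\phi'(\bar\theta,r)f\}$ to $\mathcal L'$ obeys the bound in (10). Subtracting from $f$ the preimage in $\mathcal W$ of the residual proves (10).

*Step 2: expansion of the partial likelihood.* Condition on the pilot. Let $n'\ge(1-\eta)n$ be the number of remaining subjects, and let $\ell$ be their log-partial likelihood. Let $\mathcal E$ be spanned by $\bar\theta-\theta_I$ and all the $\mathcal T_\phi$. Its dimension is $O(p_n)=n^{o(1)}$. Stochastic orders below are uniform over models and pilots, for fixed $\eta$ and $L$.

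Let $F$ be an $H$-orthonormal basis of $\mathcal E$. We may center it under $P$ without changing $\ell$. Its coordinates have bounded fourth moments by (C3). For $l=0,1,2$, put
$$
S^{(l)}(t)=\frac1{n'}\sum_iY_i(t)e^{\theta_I(Z_i)}F(Z_i)^{\otimes l},\qquad s^{(l)}=ES^{(l)},\qquad\bar F=s^{(1)}/s^{(0)}.
$$
By (C1), $s^{(0)}\gtrsim1$. For each entry, $E\sup_t|S^{(l)}-s^{(l)}|\lesssim n^{-1/2}$. This follows from symmetrization and Doob's inequality, after ordering the subjects by $X_i$.

Let $M_i$ be the counting-process martingale of subject $i$, and set
$$
U_i=\int_0^\tau\{F(Z_i)-\bar F(t)\}\,dM_i(t),\qquad U=\frac1{n'}\sum_iU_i.
$$
The $U_i$ are independent and centered, with identity covariance. Since $|U_{ij}|\lesssim1+|F_j(Z_i)|$, we have $E|U_i|_2^4=O(p_n^2)$. We regard $U$ as an element of $\mathcal E$. Three estimates give the expansion.

- The score at $\theta_I$ differs from $n'U$ by a martingale. The trace of its predictable variation is $n'\int|S^{(1)}/S^{(0)}-\bar F|_2^2S^{(0)}d\Lambda_I=O_p(n^{o(1)})$. By Lenglart's inequality, the difference is $O_p(n^{o(1)})$.
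- The negative Hessian at $\theta_I$, divided by $n'$, is the average of $\delta_i$ times the empirical risk-set covariance of $F$ at $X_i$. Replacing that covariance by its population version costs $O_p(n^{-1/2+o(1)})$ in operator norm. The resulting independent terms have mean $I$ and bounded entries. So the matrix is $I+O_p(n^{-1/2+o(1)})$.
- Fourth moments give $\max_i|F(Z_i)|_2=O_p(n^{1/4+o(1)})$. On any ball $\|f\|_H^2\le cp_n/n$, it follows that $\max_i|f(Z_i)|=O_p(n^{-1/4+o(1)})$. Moving from $\theta_I$ to $\theta_I+f$ changes every risk-set weight, and hence every risk-set variance, by a factor $1+O_p(n^{-1/4+o(1)})$.

Uniformly on each such ball in $\mathcal E$, Taylor's theorem now gives
$$
\ell(\theta_I+f)-\ell(\theta_I)=n'\langle U,f\rangle_H-\frac{n'}2\|f\|_H^2+o_p(1).\tag{11}
$$

*Step 3: the selected fit.* Put $\Omega=n\|\bar\theta-\theta_I\|^2/p_n$. Lemma 1 gives $E\Omega^2\lesssim\eta^{-2}$ for large $n$. Suppose first that $\Omega\le L$.

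Let $P_\phi$ be the $H$-projection onto $\mathcal T_\phi$, and let $b_\phi=(I-P_\phi)(\bar\theta-\theta_I)$. By (11) and concavity, the maximizer over $\bar\theta+\mathcal T_\phi$ exists with probability tending to one. It equals $\theta_I+b_\phi+P_\phi U+o_p(n^{-1/2})$. Its log-partial likelihood exceeds $\ell(\theta_I)$ by
$$
n'\langle U,b_\phi\rangle_H-\frac{n'}2\|b_\phi\|_H^2+\frac{n'}2\|P_\phi U\|_H^2+o_p(1).
$$
The first term is $O_p(\sqrt{p_n})$. The variable $n'\|P_\phi U\|_H^2$ has mean $p'$ and variance at most $2p'+O(p_n^2/n)$, so it equals $p'+o_p(p_n)$.

The number of spaces is fixed, and they share the dimension $p'$. The winner therefore minimizes $n\|b_\phi\|_H^2$ up to $o_p(p_n)$. By (10) and $n(\xi^2+h^2)=o(p_n)$,
$$
\frac n{p_n}\|\check\theta-\theta_I\|_H^2\le\frac1{1-\eta}+c\eta^2\Omega+o_p(1),
$$
where $c$ depends only on $B$.

For large $L$ and a small constant $c'$, the event $\Omega\le c'L$ thus implies that $\check\theta$ is reported with conditional probability tending to one. On every outcome, $n/p_n$ times the reported loss is $\lesssim L+\Omega$. Taking expectations and using the bound on $E\Omega^2$ gives
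$$
\limsup_n\frac{n\mathcal R}{p_n}\le\frac1{1-\eta}+c''\Big(\eta+\frac1{\eta^2L}\Big),
$$
with $c''$ depending only on $B$. Let $L\to\infty$ and then $\eta\downarrow0$. ∎

### F. Proofs of Corollary 1 and Theorem 3

*Corollary 1.* Let $\hat Q$ be the panel distribution. Centering at its mean shifts $r$ and each score in $\Theta$ by a constant of modulus at most $B$. These shifts are absorbed into $\Lambda_I$ and, by rescaling $x$, into $G$ and $g_0$. Outside the event of probability $\pi_0$, Lemma 1 and parts (b) and (c) of Proposition 1 therefore apply to $\hat Q$ with a larger $B$.

Only the residual of the external equation changes. Whiten $W$ under $Q$ on its range, and put $\varphi=\phi_0(\theta_E,r^*)$. Then $\varphi$ is bounded and $Q(W\varphi)=QW=0$. Writing $\hat\Pi$ for the panel projection, we have on the same event
$$
\|\hat\Pi\phi_0(\theta_E,r)\|_{L_2(\hat Q)}^2\lesssim|\hat Q(W\varphi)|_2^2+|\hat QW|_2^2+\hat Q(r-r^*)^2.
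$$
The right side has expectation $\lesssim q/n_Q+\xi^2$. Apply the upper-bound argument of Section D conditionally on the panel, and then use Jensen's inequality. On the exceptional event the loss is bounded. ∎

*Theorem 3.* Let $W$ be uniform on the $2q$ signed unit vectors. Let $\theta_I=\theta_E=W^\top b+V$, where $b\in\{-\alpha,\alpha\}^q$ and $\alpha\le1$. Take $\mathcal B=[-1,1]^{q+1}$, unit baseline hazards and internal censoring at time 1.

(a) Let $V=V_0-W^\top b$, where $V_0$ is independent of $W$ with density $\cos^2(\pi v/2)$ on $[-1,1]$. Censor externally at time 1. The true score is $V_0$, so the outcome is independent of $W$ and $r^*=0$ for every $b$.

Given $W$, changing $b$ translates the first argument of the joint density of $(V_0,X,\delta)$. The square root of this density has a square-integrable derivative in that argument. Flipping one $b_j$ thus changes the law of an internal or panel observation by $\lesssim\alpha^2/q$ in squared Hellinger distance.

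For $\hat\theta=W^\top\hat b+\hat\gamma V$,
$$
\|\hat\theta-\theta_I\|_P^2=\frac{|\hat b-\hat\gamma b|_2^2}q+(\hat\gamma-1)^2\operatorname{Var}V_0\gtrsim\frac{|\hat b-b|_2^2}q.
$$
Take $\alpha^2=c\min\{1,q/(n+n_Q)\}$ with $c$ small. Neighboring vertices of the hypercube then give experiments within total variation $1/2$. Assouad's lemma (Tsybakov, 2009, Chapter 2) yields risk $\gtrsim\alpha^2$.

(b) Let $V$ be uniform on $[-2,2]$ and independent of $W$. Set the external censoring time to $C=I(|\theta_E|\le1)$, so that $E\Lambda_E(C)=1/2$. Given $W$, the event $C=1$ has probability $1/2$, and on it $\theta_E$ is uniform on $[-1,1]$. Hence $(X,\delta)$ is independent of $W$, and $r^*=0$ for every $b$. The block argument of Section D, with $\nu=q$ and $l=1$, gives risk $\gtrsim\min(1,q/n)$. ∎
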